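\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newdefinition{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythem}{Theorem}
\newproof{myprf}{Proof}

\begin{document}

\begin{frontmatter}
\title{Room Occupying Theorem and the Number of Stable Packings for the $d$-dimensional Box Packing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
This paper determines, up to lower-order factors, how large a search space must be to contain all stable packings of $n$ given labelled boxes in a fixed dimension $d\ge3$. An orthogonal packing is stable if no box can slide towards the origin along an axis. We prove a room occupying theorem and derive from it an encoding with $(n!)^{d-1}(\log n)^{O(n)}$ words. Every stable packing is recovered in polynomial time from a word and the box sizes. Some integral instances have $(n!)^{d-1}(\log n)^{-O(n)}$ stable packings, so the exponent $d-1$ is optimal. In three dimensions this lowers the exponent of the known complete representations from $3$ to $2$. For fixed orientations, the same upper bound holds for the sum of the Betti numbers of the space of all packings. For integral sizes it also bounds, up to a polynomial factor, the time needed to decide whether one packing can be slid into another.
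\end{abstract}
\end{frontmatter}

\section{Introduction}
An instance of the $d$-dimensional box packing problem consists of $n$ boxes, box $i$ having sizes $w_{i1},\dots,w_{id}$, and a container with sizes $W_1,\dots,W_d$. The boxes are to be put into the container, parallel to the axes and without overlap. Our conventions are: (1) $d\ge2$ is fixed and the sizes are arbitrary positive reals. (2) The boxes are labelled and their orientations are fixed. Allowing right-angle rotations multiplies the bounds on the number of packings by at most $(d!)^n$, which does not change their form.

The problem occurs in container loading, in chip design and in the scheduling of tasks that occupy space. Exact and heuristic methods usually search among the \emph{stable} packings, in which no box can slide towards the origin along an axis. Every feasible instance has such a packing. One therefore wants a rule or an encoding that is \textbf{complete}, meaning that it generates every stable packing, and that offers as few choices as possible.

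In the plane this is well understood. Huang, Ye and Chen \cite{huang} showed that every stable packing can be built by putting one rectangle after another into a corner formed by the earlier rectangles and the container. The O-tree \cite{guo} encodes all stable packings by $n!\,2^{O(n)}$ words. Silvanus and Vygen \cite{silvanus} give upper and lower bounds of this form for describing the relative positions in all planar packings.

The argument of \cite{huang} rests on an escaping lemma, which its authors show to be false in three dimensions. There, boxes can support one another cyclically, so that no order places each box after its supports. The corner rule of Martello et al.\ \cite{martello} was likewise found to miss packings \cite{boef}. The known complete encodings in three dimensions are much larger than the planar ones. The sequence quintuple \cite{yamazaki} has $(n!)^5$ words. The smallest one known to us, due to Wang et al.\ \cite{wang}, has $(n+1)^{n-1}(n!)^2$ words. In dimension $d$, naming a support for each box on each axis gives $(n!)^d2^{O(n)}$ words. Horn and Lippner \cite{horn} study a related count, that of three-dimensional dissections with unspecified sizes.

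This paper shows that one whole factorial can be saved in every dimension, and that no further power of $n!$ can be saved. Instead of a position, each box is given a \emph{room}, that is, a larger box in which it will eventually lie. Rooms can be chosen one after another even when the supports are cyclic, and the positions are computed at the end. The outcome is as follows. \textit{For any $n$ given boxes there is a complete encoding with $(n!)^{d-1}(\log n)^{O(n)}$ words and a polynomial-time decoder that reads the box sizes. For some integral instances, every complete encoding needs $(n!)^{d-1}(\log n)^{-O(n)}$ words.} The lower bound concerns encodings that generate all stable packings. It does not apply to methods that only seek one feasible packing, and we do not address the question in \cite{huang} of whether corner placements suffice for that purpose.

The method also controls the space of all packings. This space is defined by $O(n^2)$ hyperplanes in $\mathbb R^{dn}$, so the general bound for arrangements limits the sum of its Betti numbers to $(n!)^d2^{O(n)}$. We show that the true maximum is $(n!)^{d-1+o(1)}$. For integral sizes we also decide whether one packing can be slid into another, in time $(n!)^{d-1+o(1)}$ times a polynomial in the input length. This is the warehouseman's problem, which is PSPACE-hard already in the plane \cite{hopcroft}.

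Several earlier ideas are used. For a single box moving among fixed obstacles in three dimensions, near-quadratic bounds are known \cite{halperin,nivasch}. Lemma~2 is a bound of this kind, and its use of dyadic intervals is in the spirit of \cite{basit}. Our task is to keep such a saving when all $n$ boxes are unknown at once. For this we take an $\varepsilon$-net \cite{haussler} and use it as a short fingerprint, as in the counting method of Kleitman and Winston \cite{kleitman}. Rooms are borrowed from floorplanning, although ours may overlap. Morse theory was applied to hard spheres and hard squares in \cite{baryshnikov,alpert}.

Section 2 fixes the terminology. Section 3 contains the room occupying theorem and the encoding, and Section 4 the matching lower bound. Section 5 treats the space of all packings and closes with an open problem.

\section{Notations and definitions in the box packing problem}
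Logarithms are to base $2$, implied constants depend only on $d$, and $n$ is sufficiently large. Running times count additions and comparisons of sizes. For integral sizes, a polynomial bound of this kind is polynomial time in the usual sense.

A box $T$ is a product of $d$ nonempty bounded open intervals $T^1,\dots,T^d$. The ends of an interval $I$ are written $I^-<I^+$. Two sets \emph{meet} if they have a common point. A \emph{placement} is a vector $x=(x_{ik})\in\mathbb R^{dn}$ with $0\le x_{ik}\le W_k-w_{ik}$. In it, box $i$ occupies $B_i=\prod_k(x_{ik},x_{ik}+w_{ik})$.

\begin{mydef}[Feasible Packing]
A \emph{separation} is an inequality
\[ x_{jk}+w_{jk}\le x_{ik}\qquad(i\ne j). \]
Each pair of boxes has $2d$ separations. A placement is a (feasible) \emph{packing} if every pair satisfies at least one of them, that is, if no two boxes meet. The compact set of all packings is denoted by $X$.
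\end{mydef}

\begin{mydef}[Support and Stability]
Two boxes of a packing \emph{touch} if their closures meet. Box $j$ \emph{supports} box $i$ on axis $k$ if they touch and $x_{jk}+w_{jk}=x_{ik}$. The wall supports box $i$ on axis $k$ if $x_{ik}=0$. A packing is \emph{stable} if every box $i$ is supported on every axis $k$, either by the wall or by a box $j$ such that $B_j^l$ meets $B_i^l$ for all $l\ne k$.
\end{mydef}

\begin{mydef}[Scheme]
A \emph{scheme} $\sigma$ selects one separation for each pair of boxes. The placements that satisfy it form a convex polytope $P_\sigma\subseteq X$, possibly empty.
\end{mydef}

A system of separations defines a directed graph on the boxes for each axis. Some placement satisfies the system exactly when these graphs are acyclic and, for each $k$, every directed path on axis $k$ has total size at most $W_k$. In that case a longest-path computation gives the coordinatewise \emph{least solution}. Each of its coordinates $x_{ik}$ is $0$ or is the right-hand side of a tight separation of the system.

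\begin{mydef}[Grid]
A \emph{grid} consists of values $0=g_1<\dots<g_m=W_k$ on each axis $k$, where $m$ may depend on $k$. Its \emph{type} records, for each axis $k$, the signs of all the numbers
\[ g_a-g_b-c,\qquad c\in\{0,w_{1k},\dots,w_{nk}\}. \]
A \emph{grid box} has all its ends in the grid. Its \emph{name} is the list of the indices of these $2d$ ends.
\end{mydef}

\begin{mydef}[Cell]
Fix a grid, a box $i$ and an axis $k$. As $x_{ik}$ grows from $0$ to $W_k-w_{ik}$, the smallest grid interval containing $B_i^k$ runs through a list of intervals. Both ends are nondecreasing along the list, so it has at most $2m$ members. Repeat the last member until the length is a power of two, and make the list the leaves of a complete binary tree. Give each node the smallest interval containing the leaves below it. Along each level of the tree, both ends are again nondecreasing.

A \emph{cell} of box $i$ is a choice of one node on each axis. We regard it also as a grid box, the product of the $d$ intervals.
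\end{mydef}

\begin{mydef}[Maximal Cell]
Let $\mathcal O$ be a family of boxes. A cell $R$ is \emph{maximal} for $\mathcal O$ if replacing any one of its non-root nodes by its parent makes it meet a member of $\mathcal O$ that $R$ does not meet.
\end{mydef}

\begin{mydef}[Room Occupying Action]
Suppose that some boxes have already been assigned grid boxes, called their \emph{rooms}. A \emph{candidate} for box $i$ is a cell of box $i$ that is maximal for these rooms and meets at most $\lceil\log^3n\rceil$ of them. A \emph{room occupying action} makes one of the candidates the room of box $i$.
\end{mydef}

\section{Room Occupying Theorem}
Two lemmas prepare the theorem. The first says that a small grid is cheap to describe, however many digits the sizes have. The second bounds the number of candidates.

\begin{mylem}
Suppose that a grid has at most $m\le n$ values on each axis. Then the names of all cells of all boxes can be computed in polynomial time from the box sizes and a word of $O(m\log n)$ bits.
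\end{mylem}

\begin{myprf}
Consider one axis, with grid values $g_1,\dots,g_m$. The smallest grid interval containing $(t,t+w)$ starts at the last $g_a\le t$ and ends at the first $g_b$ with $g_b-w\ge t$. Here $t$ runs from $g_1$ to $g_m-w$. The type gives the order of all the numbers $g_a$ and $g_b-w$, and hence the names of the cells. It remains to encode the type.

Let $Q$ be the set of $y\in\mathbb R^m$ with $y_1=0$ such that each form $y_a-y_b-c$ is $\ge0$, $=0$ or $\le0$ according as $g_a-g_b-c$ is positive, zero or negative. The polyhedron $Q$ contains $g$ and lies in the nonnegative orthant, so it has a vertex $u$. The equations $u_a-u_b=c$ that hold at $u$, together with $u_1=0$, determine $u$. They therefore contain a spanning tree on $\{1,\dots,m\}$. We store this tree, with the direction and the index of the constant $c$ on each edge. We also store the order, with ties, of the numbers $r_a=g_a-u_a$. This takes $O(m\log n)$ bits.

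The decoder computes $u$ from the tree. If $u_a-u_b-c\ne0$, then $g_a-g_b-c$ has the same sign, because $u\in Q$. Otherwise $g_a-g_b-c=r_a-r_b$, whose sign is stored. $\square$
\end{myprf}

\begin{mylem}[Blocking Lemma]
Suppose that the grid has at most $n$ values on each axis. Let $L\ge1$ be an integer, and let $\mathcal O$ be a family of at most $n$ boxes in which at most $Ln$ pairs meet. Then each box $i$ has $O(Ln^{d-1}\log^dn)$ cells that are maximal for $\mathcal O$ and meet at most $L$ members of $\mathcal O$.
\end{mylem}

\begin{myprf}
Each tree has $O(n)$ nodes, so only $O(n^{d-1})$ cells use a root. We set these aside. For each remaining cell $R$ to be counted and each axis $k$, choose a \emph{blocker} $T_k\in\mathcal O$ that does not meet $R$ but meets the cell obtained by passing to the parent on axis $k$. Then $T_k^l$ meets $R^l$ for $l\ne k$, while $T_k^k$ lies entirely to the left or entirely to the right of $R^k$.

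Classify the cells by the levels of their $d$ nodes and the sides of their $d$ blockers. There are $O(\log^dn)$ classes. We show that each contains $O(Ln^{d-1})$ cells.

Within a class, $T_k$ determines the node on axis $k$. Indeed, suppose that $U=T_k^k$ lies to the right of $R^k$. Since $U$ meets the parent interval, the node is a left child and its sibling has right end greater than $U^-$. So the node is the last one on its level whose right end is at most $U^-$. The other side is symmetric. In particular, $(T_1,\dots,T_d)$ determines the cell.

Call the cells of the class with given blockers $T_l$, $l\ne k$, a \emph{$k$-line}. They share their nodes on all axes except $k$, and we order them by their nodes on axis $k$. A cell is \emph{outer} if, for some $k$, it is among the first $L+2$ or the last $L+2$ cells of its $k$-line. For each $k$ there are at most $n^{d-1}$ lines, so there are $O(Ln^{d-1})$ outer cells.

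Let $R$ be a cell of the class that is not outer. We claim that
\begin{equation}\label{eq:claim}
T_l^k \text{ contains } R^k \text{ and meets } T_k^k\qquad\text{whenever } l\ne k.
\end{equation}
By symmetry, assume that the blockers for axis $k$ lie on the right. Let $I_1,I_2,\dots$ be the intervals on axis $k$ of the cells in the $k$-line of $R$, and let $R$ be cell number $b$. Let $U_1,U_2,\dots$ be the intervals on axis $k$ of their blockers for that axis. These blockers are distinct, and the description of the node above gives
\begin{equation}\label{eq:order}
I_a^+\le U_a^-<I_c^+\qquad(a<c).
\end{equation}
Each of these blockers meets every cell of the line on all axes except $k$. Cell number $c$ meets at most $L$ members of $\mathcal O$. Hence, among any $L+1$ indices $a<c$, there is one for which $U_a$ does not meet $I_c$. By (\ref{eq:order}), this index satisfies $U_a^+\le I_c^-$ and thus $I_a^+<I_c^-$.

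We apply this observation twice. Applied to cell number $b$, it gives $a<b$ with $I_a^+<I_b^-$. Applied to cell number $c=b+L+2$, it gives $a'$ with $b<a'<c$ and $U_b^-<I_{a'}^+<I_c^-$. For $l\ne k$, the interval $T_l^k$ meets both $I_a$ and $I_c$. It therefore contains the closed interval $[I_b^-,U_b^-]$. So it contains $I_b=R^k$ and, being open, it meets $U_b=T_k^k$. This proves (\ref{eq:claim}).

By (\ref{eq:claim}), the intervals of $T_1$ and $T_2$ meet on axes $1$ and $2$, and on every other axis $k$ both contain $R^k$. Thus $T_1$ meets $T_2$. They are distinct members of $\mathcal O$, since $T_2^1$ meets $R^1$ and $T_1^1$ does not. This leaves at most $2Ln\cdot n^{d-2}$ tuples $(T_1,\dots,T_d)$ for the cells that are not outer. $\square$
\end{myprf}

The next theorem applies to every packing. It allows a few overlaps because Section 5 needs them.

\begin{mythem}[Room Occupying Theorem]
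Consider a placement in which at most $dn$ pairs of boxes meet. There are a grid and rooms $R_i\supseteq B_i$, $i=1,\dots,n$, with the following properties.
\begin{enumerate}[(1)]
\item Only $O(n\log^2n)$ pairs of rooms meet.
\item The rooms can be assigned one after another so that all but $O(n/\log n)$ assignments are room occupying actions, each with $O(n^{d-1}\log^{d+3}n)$ candidates.
\item The names of all rooms can be computed in polynomial time from the box sizes and a word of $(d-1)n\log n+O(n\log\log n)$ bits.
\end{enumerate}
\end{mythem}

\begin{myprf}
\emph{The grid.} For an index $i$ and an arbitrary box $R$, put
\[ A(R,i)=\{j: B_j \text{ meets } R \text{ but not } B_i\}. \]
This set depends only on $i$ and on the positions of the ends of $R$ among the ends of the placed boxes. So there are at most $n(4n+1)^{2d}$ such sets. Let $K=(2d+2)\log^2n$, and put each index into a set $S$ independently with probability $1/\log n$. A given set of at least $K$ indices misses $S$ with probability at most $n^{-2d-2}$. By the union bound and Markov's inequality, we can fix $S$ so that $|S|\le2n/\log n$ and $S$ intersects every set $A(R,i)$ of size at least $K$. The grid consists of the ends of the container and of the boxes $B_j$, $j\in S$.

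\emph{The rooms.} First put $R_j=B_j$ for all $j\in S$. Then treat the other boxes in order of index. For box $i$, start from the smallest grid box containing $B_i$. This is a cell made of leaves. It meets exactly those earlier rooms that $B_i$ meets, because a grid box disjoint from $B_i$ is separated from $B_i$ at a grid value. Now replace nodes by their parents, one at a time, for as long as this is possible without meeting a further earlier room. Let $R_i$ be the resulting cell. It is maximal for the earlier rooms, and
\begin{equation}\label{eq:same}
R_i \text{ meets an earlier room if and only if } B_i \text{ does.}
\end{equation}
Statement (\ref{eq:same}) holds trivially for $i\in S$ too.

\emph{Property (1).} For $i\notin S$, the boxes indexed by $S$ are earlier rooms. By (\ref{eq:same}), $A(R_i,i)$ misses $S$, so it has fewer than $K$ elements. For $i\in S$ it is empty. Hence there are at most $(K+2d)n$ ordered pairs $i\ne j$ such that $B_j$ meets $R_i$. If a room $R_j$ meets an earlier room $R_i$, then $(i,j)$ is such a pair, again by (\ref{eq:same}). So at most $(K+2d)n$ pairs of rooms meet.

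\emph{Property (2).} Let $L=\lceil\log^3n\rceil$. Call $i$ \emph{exceptional} if $i\in S$ or if $R_i$ meets more than $L$ earlier rooms. By property (1), there are $O(n/\log n)$ exceptional indices. Every other room is a candidate when it is assigned. At most $Ln$ pairs of earlier rooms meet, so Lemma~2 bounds the number of candidates as claimed.

\emph{Property (3).} We store the word of Lemma~1, the set $S$, the set of exceptional indices, and the names of the exceptional rooms. All this takes $O(n)$ bits. For every other box we store the position of its room in the list of candidates, which takes $(d-1)\log n+O(\log\log n)$ bits. The decoder rebuilds each list by testing the $O(n^d)$ cells against the earlier rooms. These tests use names only. $\square$
\end{myprf}

\begin{mythem}[Complete Encoding]
There is a polynomial-time algorithm that reads the box sizes and a word of $(d-1)n\log n+O(n\log\log n)$ bits, and either rejects or outputs a scheme, such that:
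\begin{enumerate}[(1)]
\item every packing satisfies the scheme of some word;
\item every stable packing is the least solution of the scheme of some word.
\end{enumerate}
In particular, $X$ is the union of at most $(n!)^{d-1}(\log n)^{O(n)}$ polytopes $P_\sigma$, and the number of stable packings obeys the same bound.
\end{mythem}

\begin{myprf}
Given a packing, take the word of Theorem~1. If two rooms do not meet, their names reveal a separation that the two boxes satisfy. It remains to deal with the $O(n\log^2n)$ pairs whose rooms meet.

For each axis $k$, form a graph whose $2n$ vertices are the ends of the intervals $B_i^k$. Join the upper end of box $j$ to the lower end of box $i$ whenever $i\ne j$ and $R_j$ meets $R_i$. The decoder knows this graph. Order the ends by their coordinates, with upper ends first in case of a tie, and direct all edges forwards. The direction of an edge tells whether the corresponding separation holds.

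An acyclic orientation of a known graph is determined by its out-degrees. Indeed, some vertex has out-degree $0$, and all its edges point towards it. We delete it, reduce the out-degrees of its neighbours by one, and repeat. The out-degree of a vertex of degree $\delta$ takes $\lceil\log(\delta+1)\rceil$ bits. The average degree is $O(\log^2n)$, so by concavity all out-degrees together take $O(n\log\log n)$ bits. We append them to the word. The decoder can now select a valid separation for every pair, which proves (1).

Let $x$ be a stable packing in $P_\sigma$. If box $j$ supports box $i$ on axis $k$ and their intervals meet on all other axes, then this pair satisfies only one separation, which must belong to $\sigma$. Following such supports from box $i$ to the wall shows that every $y\in P_\sigma$ has $y_{ik}\ge x_{ik}$. Thus $x$ is the least solution, which proves (2). The final statement follows from $n^n=n!\,2^{O(n)}$. $\square$
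\end{myprf}

Note that the schemes cover all packings, and not only the stable ones. Any objective that can be minimised over $P_\sigma$ by a linear program of polynomial size, such as half-perimeter wire length, can therefore be minimised over $X$ by $(n!)^{d-1}(\log n)^{O(n)}$ linear programs, in polynomial space.

\section{The Lower Bound}
We now show that the exponent in Theorem~2 cannot be lowered. For $d=2$ it suffices to take $n$ unit squares in an $n\times1$ container.

\begin{mythem}
For $d\ge3$ there are integral instances, with all sizes at most $n$, that have $(n!)^{d-1}(\log n)^{-O(n)}$ stable packings lying in pairwise different connected components of $X$. For $d=3$ and $n$ divisible by $3$, the number can be made at least $(n!)^2/9^n$.
\end{mythem}

\begin{myprf}
Suppose that, on every axis except $k$, one of two given boxes is as long as the container. Then the two boxes can be separated only on axis $k$. Their two separations on this axis define disjoint closed sets, so their order is constant on each component of $X$.

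Let $m=\lfloor n/(d\log n)\rfloor$. Take $W_1=\dots=W_{d-1}=2m+1$ and $W_d=d-1$. For $1\le k<d$ and $1\le a\le m$, let \emph{plate} $(k,a)$ occupy $(2a-1,2a)$ on axis $k$, $(k-1,k)$ on axis $d$, and the whole container on the other axes. The remaining boxes are \emph{rods} of size $1\times\dots\times1\times(d-1)$. They are put on distinct sites $(2a_1,\dots,2a_{d-1},0)$ with $a_k\in\{0,\dots,m\}$. The $m+1$ sites with $a_1=\dots=a_{d-1}$ receive fixed rods, and the other $n-dm-1$ rods choose their sites freely.

Every such packing is stable. On axis $k<d$, a rod rests against the wall or against plate $(k,a_k)$. Plate $(k,a)$ rests against a fixed rod on axis $k$ and, if $k>1$, against plate $(k-1,1)$ on axis $d$. All other coordinates are zero. The orders between rods and plates determine the sites, so different choices lie in different components. Since $d\ge3$, the number of choices is at least
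\[ \big((m+1)^{d-1}-n\big)^{n-dm-1}=(n!)^{d-1}(\log n)^{-O(n)}. \]

For $d=3$ and $n=3q$, take a cubical container of side $2q$ and three classes of $q$ rods of size $2q\times1\times1$, one class parallel to each axis. On axis $k$, give the intervals $(0,1),\dots,(2q-1,2q)$ to the $2q$ rods not parallel to that axis, alternating between their two classes. Any two rods are then separated on an axis to which neither is parallel. Consecutive rods on an axis cross each other, so the packing is stable. The orders between rods of different classes determine the packing and are constant on components. There are at least $(q!)^2$ choices on each axis, and $(q!)^6\ge(n!)^2/9^n$. $\square$
\end{myprf}

\section{The Space of All Packings}
Theorems 2 and 3 show that the maximum number of components of $X$ is $(n!)^{d-1+o(1)}$. Here we extend this to all of the homology of $X$ and compute the components. We first remove coincidences among the sizes. Call an instance \emph{generic} if, on each axis $k$, the $2^n$ subset sums of $w_{1k},\dots,w_{nk}$ differ from one another and from $W_k$.

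\begin{mylem}
The box sizes can be decreased so that the instance becomes generic, the homotopy type of $X$ is unchanged, and the inclusion of the old space in the new one is a bijection on components. For integral instances it suffices to decrease each $w_{ik}$ by $2^{-i}$.
\end{mylem}

\begin{myprf}
Choose decrements that make the instance generic and are so small that every subset sum exceeding $W_k$ still exceeds it. For integral instances the stated decrements have both properties. By the path criterion of Section 2, the same systems of separations are solvable before and after the change. So the same families of polytopes $P_\sigma$ have a common point, and each old polytope is contained in the new one. This gives the statement on components. By the nerve theorem, a finite union of compact convex sets is homotopy equivalent to the complex of its intersecting subfamilies \cite{bjorner}. This gives the statement on homotopy type. $\square$
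\end{myprf}

Call a packing \emph{critical} if every box has a support on every axis. Unlike stability, this allows supports that touch only along a face of dimension less than $d-1$.

\begin{mylem}
In a critical packing of a generic instance, each box has exactly one support on each axis, and $x_{ik}+w_{ik}<W_k$ for all $i,k$. There are at most $(n!)^{d-1}(\log n)^{O(n)}$ critical packings.
\end{mylem}

\begin{myprf}
Following supports to the wall expresses $x_{jk}+w_{jk}$ as the total size of a set of boxes, of which $j$ is the highest on axis $k$. By genericity, the upper ends on axis $k$ differ from one another and from $W_k$. This proves the first statement, and it shows that there are finitely many critical packings. In a touching pair, one box supports the other on some axis. So at most $dn$ pairs touch.

Increase all sizes, including those of the container, by $\varepsilon>0$, and keep the coordinates $x_{ik}$. Choose one $\varepsilon$ so small that, in every critical packing, two enlarged boxes meet exactly when the original boxes touch. Theorem~1 applies to the enlarged instance. Its word determines the graph of meeting rooms, which contains all touching pairs. If the degrees in this graph are $\delta_1,\dots,\delta_n$, then the supports can be chosen in at most $\prod_i(\delta_i+1)^d=(\log n)^{O(n)}$ ways. The supports determine the packing. $\square$
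\end{myprf}

\begin{mythem}
For every instance, the sum of the Betti numbers of $X$ over any field is at most $(n!)^{d-1}(\log n)^{O(n)}$.
\end{mythem}

\begin{myprf}
By Lemma~3 we may assume that the instance is generic. We use piecewise linear Morse theory \cite{bestvina}. Triangulate $X$ so that all critical packings are vertices. Choose a linear function $f$ with positive coefficients that takes distinct values on the vertices. Build $X$ by adding the vertices in order of increasing $f$. Adding a vertex $p$ attaches a cone over its \emph{lower link}, the part of its link spanned by lower vertices. If the lower link is contractible, the homology does not change. If it is homotopy equivalent to a sphere, or is empty, the sum of the Betti numbers grows by at most one.

Let $C_p$ be the cone of vectors $v$ such that $p+tv\in X$ for all small $t>0$, and let $D_p=\{v\in C_p:f(v)<0\}$. Shrinking to zero the components of $v$ along ascending edges shows that $D_p$ is homotopy equivalent to the lower link. A pair that does not touch at $p$ satisfies some separation strictly, and a touching pair satisfies none strictly. Hence, near $p$, the set $X$ is defined by the container constraints that are tight at $p$ and by one condition for each touching pair: at least one of its separations that are tight at $p$ must hold.

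Suppose that $p$ is not critical, so that some box $i$ has no support on some axis $k$. Decreasing $x_{ik}$ preserves all the conditions just listed. If $v_0$ is the unit vector of this motion, then $(1-t)v+tv_0\in D_p$ for all $v\in D_p$ and $0\le t\le1$. Also $v_0\in D_p$. So $D_p$ is contractible.

Suppose that $p$ is critical. Let $u_{ik}$ be the gap on axis $k$ between box $i$ and its support at $p$, regarded as a function of $x$. Then $x_{ik}-p_{ik}$ is the sum of the gaps along the chain of supports from box $i$ to the wall. So the $u_{ik}$ are linear coordinates centred at $p$, and $f$ has positive coefficients in them. Partition these coordinates into groups, one for each touching pair and a singleton for each support by a wall. By Lemma~4, $C_p$ consists of the vectors $u$ that have a nonnegative coordinate in every group.

Shrinking the positive coordinates to zero retracts $D_p$ onto the set of nonzero vectors $u\le0$ that have a zero coordinate in every group. After normalisation, this set is a join of boundaries of simplices, one for each group. It is therefore a sphere or empty.

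Thus the sum of the Betti numbers is at most the number of critical packings, and Lemma~4 completes the proof. $\square$
\end{myprf}

\begin{mythem}
For an integral instance, one can count the components of $X$, and decide whether two given rational packings lie in the same component, in time $(n!)^{d-1}(\log n)^{O(n)}$ times a polynomial in the input length.
\end{mythem}

\begin{myprf}
Make the instance generic as in Lemma~3. We list all critical packings by running through the words and the choices of supports in the proof of Lemma~4, with $\varepsilon=2^{-n-1}$, and testing each result. Words whose rooms violate property (1) of Theorem~1 are skipped.

For a packing $p$, fix a strictly satisfied separation for each pair that does not touch. A scheme is \emph{adapted} to $p$ if it uses these separations and, for each touching pair, a tight one. A critical packing has at most $2^{dn}$ adapted schemes.

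To \emph{descend} from a packing, replace it by the least solution of an adapted scheme, and repeat until nothing changes. Each step follows a segment in $X$, and no coordinate increases. After the first step each coordinate is one of $2^n$ subset sums, so there are $2^{O(n)}$ steps. The final packing is the least solution of a scheme adapted to it. Its tight separations in that scheme belong to touching pairs, so it is critical.

Define a graph $H$ on the critical packings. For each critical $p$ and each scheme adapted to $p$, descend from the least solution of the scheme and join $p$ to the result. This graph can be built within the stated time. Adjacent vertices lie in the same component of $X$.

Conversely, we show that critical packings in one component of $X\cap\{f<c\}$ are connected in $H$, for every $c$. We use the function $f$ and the triangulation from the proof of Theorem~4, and let $c$ increase. The components change only when $c$ passes the value at a vertex $p$. At that moment $p$ is added and is merged with the components that meet its lower link. If $p$ is not critical, its lower link is nonempty and connected, so no component is created and none are merged.

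If $p$ is critical, let $Y$ be a component of $X\cap\{f<f(p)\}$ that meets the lower link. For some $v\in D_p$ and all small $t>0$, the point $p+tv$ lies in $Y$ and satisfies a scheme $\sigma$ adapted to $p$. The convex set $P_\sigma\cap\{f<f(p)\}$ then lies in $Y$, and it contains the least solution of $\sigma$. The descent from this solution stays in $Y$. So $H$ joins $p$ to a critical packing in $Y$, and the claim is preserved.

Every component of $X$ contains a critical packing, by descent. Hence the components of $H$ correspond to those of $X$. To compare two given packings, we descend from both and compare the results in $H$. $\square$
\end{myprf}

The exponent of $n!$ is thus settled in every dimension, but a factor $(\log n)^{O(n)}$ remains. In the plane it can be replaced by $2^{O(n)}$, and in three dimensions the lower bound of Theorem~3 loses only $2^{O(n)}$. This leaves the following question.

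\textit{Do $n$ given boxes in three dimensions always have at most $(n!)^2\,2^{O(n)}$ stable packings?}

\end{document}
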